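# TIMED ONCOGENETIC TREES WITH AN UNKNOWN AGE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

A timed oncogenetic tree assigns a rate to each genetic alteration, but each tumor is seen only once, at an unrecorded age and with errors. We study how well the ratios of the rates can be estimated when the age distribution and both error probabilities are unknown. We assume a known tree of bounded depth, rates bounded above and below, bounded ages with variance bounded below, and error probabilities whose sum is bounded away from one. If the root has at least two children and the tree is not a star, $N$ tumors give all the ratios with error $O(\sqrt{\log n/N}+e^{-cm})$. Here $n\ge2$ is the number of alterations and $m$ is the largest number of children of a vertex. For all other trees the worst-case error is bounded away from zero. When $m$ is proportional to $n$ and a leaf is attached to the root, the upper bound is optimal apart from the constants, including the one in the exponent. Exact identification fails for almost all rates if the ages have a density bounded below on an interval. However, on the trees covered by the upper bound and for most rates, the ambiguity is doubly exponentially small in $m$.

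*Keywords:* Oncogenesis, waiting times, identifiability, minimax estimation.

## 1. INTRODUCTION

Desper *et al.* (1999) described carcinogenesis by a rooted tree in which an alteration can appear only after its parent. In the timed version each edge carries an exponential waiting time, and the tumor is observed at a random age with distribution $\varphi$. Szabo and Boucher (2002) added false positive and false negative observations. Their later account (Szabo and Boucher, 2008) treats the reconstruction of the topology and the estimation of untimed trees. It leaves the estimation of timed trees open, and suggests that stage or size might stand in for the missing ages.

Later work on undated tumors has generally taken $\varphi$ to be exponential (Beerenwinkel and Sullivant, 2009; Gerstung *et al.*, 2009; Schill *et al.*, 2020). Under this assumption, Gotovos *et al.* (2021) showed that $m$ independent alterations with a given common rate form a clock, which dates a tumor with posterior variance of order $1/m$. These results do not say how much of the estimated timing comes from the data and how much from the choice of $\varphi$.

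The closest results for an unknown $\varphi$ come from two other fields. In phylogenetics, an unknown distribution of rates across sites can destroy identifiability (Steel *et al.*, 1994; Evans and Warnow, 2004). Mossel and Roch (2013) nevertheless recovered the topology of large phylogenies by sorting the sites with a concentrated statistic, and we borrow this device. In panel data, bounds on average effects can shrink exponentially with the number of periods (Chernozhukov *et al.*, 2013). The bias due to a latent individual effect can also be corrected to high or infinite order (Dhaene and Weidner, 2023; Beyhum *et al.*, 2026), and Lemmas 1.2 and 1.3 below are a correction of this kind. Trees add two difficulties. Every alteration in the clock has its own unknown rate. Also, the clock may lie deep in the tree, where it measures the time since another unobserved event.

In this paper we treat the estimation problem for known trees of bounded depth, under the bounds of Definition 2 and with no parametric assumption on $\varphi$. Section 2 exhibits two kinds of tree for which the relative rates cannot be estimated. Section 3 gives an estimator for all other trees, and the cost of the unknown $\varphi$ in its error is exponentially small in $m$. Section 4 gives lower bounds. Section 5 shows that, under further conditions on the rates and ages, unlimited data leave an ambiguity that is positive but doubly exponentially small.

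## 2. DEFINITIONS AND BASIC RESULTS

### 2.1. The Model and the Data

The tree has root $0$ and further vertices $1,\dots,n$, with $n\ge 2$. The edge entering $i$ has rate $\lambda_i$.

**Definition 1.** A tumor is generated as follows. Draw its age $T$ from $\varphi$, and independent exponential waiting times with rates $\lambda_i$. Let $\tau_i$ be the sum of the waiting times on the path from the root to $i$, and put
$$S_i=(T-\tau_i)_+,\qquad X_i=1\{S_i>0\},\qquad S_0=T,\qquad X_0=1 .$$
Given all of these, the observations $Y_1,\dots,Y_n\in\{0,1\}$ are independent. We have $Y_i=1$ with probability $\alpha=1-\varepsilon_-$ if $X_i=1$, and with probability $\beta=\varepsilon_+$ if $X_i=0$.

The data are $N$ independent copies of $Y$. Put $\gamma=\alpha-\beta$ and $U_i=(\alpha-Y_i)/\gamma$, so that $E[U_i\mid X]=1-X_i$. Let $L(z)=Ee^{-zT}$.

**Definition 2.** The class $\mathcal C_K$ consists of the models on a given tree of depth at most $K$ for which

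- $1/K\le\lambda_i\le K$ for all $i$;
- $0\le T\le K$ and $\operatorname{Var}T\ge1/K$;
- $\varepsilon_++\varepsilon_-\le 1-1/K$.

We fix an integer $K\ge8$. The letters $c,C$ denote positive constants that depend only on $K$, and $\|\cdot\|$ is the maximum norm on vectors. The data do not determine the unit of time, so we measure the error by
$$d(\lambda,\tilde\lambda)=\max_{i,j}\left|\lambda_i/\lambda_j-\tilde\lambda_i/\tilde\lambda_j\right| .$$

### 2.2. Basic Properties

Since $ET^2\ge1/K$, $T\le K$ and the depth is bounded, there is $s_0\in(0,1)$, depending only on $K$, such that
$$P(S_i\ge s_0)\ge s_0\quad\text{for every vertex } i. \tag{1}$$

The allowed age distributions form a weakly compact set. Hence a positive continuous function of $\varphi$ and of a bounded number of rates is at least $c$. In particular, with $F_i(t)=P(\tau_i<t)$,
$$\operatorname{Cov}(F_i(T),F_j(T))\ge c,\qquad \frac{\partial}{\partial\lambda_i}EF_i(T)\ge c . \tag{2}$$

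If $i$ is a child of $u$, integration over the waiting time of $i$ gives, for all complex $z$,
$$E\left[(1-X_i)+X_i(1-z/\lambda_i)e^{-zS_i}\,\middle|\,S_u=t\right]=e^{-zt}. \tag{3}$$

We will also use the fact that a distribution $\tilde\varphi\ge\varphi/2$ has at least half the variance of $\varphi$.

**Definition 3.** A tree is *regular* if its root has at least two children and its depth is at least two.

**Lemma 0.** *If the tree is not regular, two models in $\mathcal C_K$ with $d(\lambda,\tilde\lambda)\ge1/2$ give the same distribution of $Y$.*

*Proof.* Suppose that vertex 1 is the only child of the root. Let all rates equal 1 and let $\varphi$ be uniform on $[0,2]$. Let $W$ be zero or a rate-1 exponential variable, each with probability $1/2$. The sum of $W$ and an independent rate-2 exponential variable is exponential with rate 1. So replacing $\lambda_1$ by 2 and $T$ by $(T-W)_+$ preserves the distribution of $S_1$, and hence that of $Y$. The new age distribution is at least $\varphi/2$.

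Now suppose that the tree is a star. Let $T$ be uniform on $\{0,1\}$, let there be no errors, and let the rates take the two values 1 and 2. The same distribution arises with $\varepsilon_-=0.1$ and $0.9(1-e^{-\tilde\lambda_i})=1-e^{-\lambda_i}$. The new rates are about $1.21$ and $3.24$, and their ratio exceeds $2.5$. □

## 3. ESTIMATION OF THE RATES

Let $v$ be a vertex with the largest number $m$ of children, and put $S=S_v$. Given $S$, the variables $U_j$ at the children of $v$ are independent with means $e^{-\lambda_jS}$. Divide these children into sets $I$ and $I'$ of size $\lfloor m/3\rfloor$ and a remainder $J$. Divide the tumors into three parts of equal size, up to rounding. The steps below are specified in the lemmas.

> **Timing algorithm**
>
> (i) Estimate the error probabilities from the first part (Lemma 1.1).
>
> (ii) Use $I$ to select tumors with nearly the same value of $S$. From the first two parts, estimate the rates in $I'\cup J$ by a fixed-point iteration (Lemma 1.4).
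>
> (iii) Use $I'$ to sort the third part by $S$, and use $J$ to estimate the Laplace transform of $S$ (Lemma 1.5).
>
> (iv) Convert this into an estimate of $L$, and find each rate from the frequency of its alteration (Lemmas 1.6 and 1.7).
>
> If any step is undefined, return equal rates.

**Theorem 1 (Timing Theorem).** *For every known regular tree and every model in $\mathcal C_K$, the Timing Algorithm satisfies*
$$E\,d(\hat\lambda,\lambda)\le C\left(\sqrt{\frac{\log n}{N}}+e^{-cm}\right).$$
*The algorithm uses only the data, the tree and $K$.*

Since $n\le Km^K$, the second term tends to zero along every sequence of regular trees of depth at most $K$ with $n\to\infty$. By Lemma 0, regularity cannot be dropped.

We prove the theorem through seven lemmas. The loss of the algorithm will be bounded, so we may assume $m,N\ge C$. Put $\mathcal R=\sqrt{\log n/N}+e^{-cm}$. We say that a random error is *of order $\mathcal R$* if it is defined on an event of probability at least $1-C\mathcal R$ and its integral over that event is at most $C\mathcal R$. By Markov's inequality, such an error exceeds a fixed constant with probability at most $C\mathcal R$. By Hoeffding's inequality, the largest error among $Cn$ sample means of bounded variables is of order $\mathcal R$.

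**Lemma 1.1.** *There are estimates $0\le\hat\beta<\hat\alpha\le1$, with $\hat\gamma=\hat\alpha-\hat\beta\ge1/K$, whose error $\delta=|\hat\alpha-\alpha|+|\hat\beta-\beta|$ satisfies $E\delta\le C/\sqrt N$. The distribution of $Y$ determines $\alpha$ and $\beta$.*

*Proof.* Choose distinct children $j,k$ of the root such that $j$ has a child $i$. Both values of $Y_k$ have probability at least $c$. For $y=0,1$ put
$$\pi_i^y=E[Y_i\mid Y_k=y],\qquad R_y(\tilde\alpha,\tilde\beta)=E[(\tilde\alpha-Y_j)(Y_i-\tilde\beta)\mid Y_k=y],$$
and define $\pi_j^y$ in the same way. Since $(1-X_j)X_i=0$, we have $R_y(\alpha,\beta)=0$. Therefore
$$R_y(\tilde\alpha,\tilde\beta)=(\tilde\alpha-\alpha)(\pi_i^y-\tilde\beta)-(\tilde\beta-\beta)(\alpha-\pi_j^y).$$
The coefficients of $\tilde\alpha-\alpha$ and $\tilde\beta-\beta$ in these two equations have determinant
$$(\pi_i^1-\pi_i^0)(\alpha-\pi_j^0)+(\pi_i^0-\tilde\beta)(\pi_j^1-\pi_j^0).$$
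Different branches of the root are independent given $T$, so Eq. (2) gives $\pi_i^1-\pi_i^0\ge c$ and $\alpha-\pi_j^0\ge\pi_j^1-\pi_j^0\ge c$. Thus the determinant is at least $c$ whenever $\tilde\beta$ exceeds $\pi_i^0$ by no more than a small constant. Also $\pi_i^0-\beta=\gamma P(X_i=1\mid Y_k=0)\ge c$.

Minimize the empirical version of $\max_y|R_y|$ over $0\le\tilde\beta\le\hat\pi_i^0$ and $\tilde\beta+1/K\le\tilde\alpha\le1$. Let $\eta$ be the largest error in the empirical conditional moments. If $\eta$ is small, the true pair is feasible, so $|R_y(\hat\alpha,\hat\beta)|\le C\eta$ and $\delta\le C\eta$. Otherwise $\delta\le C\eta$ holds trivially. Both assertions follow. □

Put $\hat U_j=(\hat\alpha-Y_j)/\hat\gamma$. Then $|\hat U_j|\le K$ and $|\hat U_j-U_j|\le C\delta$.

The algorithm selects its own unit of time. To allow for this, put $K_1=4K^5/s_0$ and $R=K_1+1$. A change to any unit between $\min(s_0/4,K^{-2})$ and $K^2$ maps $\mathcal C_K$ into $\mathcal C_{K_1}$. Lemmas 1.2 and 1.3 allow any such unit.

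We use two small tuning constants $\sigma<\rho$ that depend only on $K$. Constants implied by $O(\cdot)$ in this section do not depend on $\rho$ or $\sigma$. For a set $A$ of children of $v$ and a vector $x$ of trial rates, write
$$g_A(s;x)=\frac1{|A|}\sum_{j\in A}e^{-x_js}.$$
Choose disjoint blocks $J_1,\dots,J_M\subset J$ of size $B=\lceil\rho^{-2}\rceil$, with $M$ specified below, and put $g_l=g_{J_l}$. For an entire function $f$, let $\|f\|=\max_{|s|\le R}|f(s)|$. The next lemma is a variant of Newton's interpolation series.

**Lemma 1.2.** *There are $r,r_1\in(0,1)$ and $\Gamma\ge1$, depending only on $K$ and not on the blocks, with the following property. Let $s^\circ\in[0,K_1]$, let $y_l$ be real numbers with $|y_l-g_l(s^\circ;\lambda)|\le r_1$, and let $x$ be complex with $\|x-\lambda\|<r_1$. Then $h_l=g_l(\cdot\,;x)-y_l$ has exactly one zero $\zeta_l$ in the disc $D=\{|s-s^\circ|\le r\}$. For entire $f$, the recursion*
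$$f_0=f,\qquad a_l=f_l(\zeta_{l+1}),\qquad f_{l+1}=(f_l-a_l)/h_{l+1}$$
*gives holomorphic functions on $D$ with $|f_l|\le\Gamma^l\|f\|$, and*
$$f=\sum_{l=0}^{M-1}a_l\,h_1\cdots h_l+f_M\,h_1\cdots h_M . \tag{4}$$
*The coefficients $a_l=a_l(f;x)$ are holomorphic in $x$, also when $f$ depends holomorphically on $x$.*

*Proof.* On the boundary of $D$,
$$h_l(s)=g_l'(s^\circ;\lambda)(s-s^\circ)+O(r^2)+O(r_1),$$
and $|g_l'(s^\circ;\lambda)|$ is bounded below. Choose $r$ and then $r_1$ so that the remainder is at most half the linear term. Rouché's theorem gives a single simple zero, which is holomorphic in $x$. On the boundary $|h_l|\ge2/\Gamma$ for a suitable $\Gamma$, so the maximum principle bounds $f_l$. Equation (4) follows by induction. So does the holomorphy in $x$, by Cauchy's formula on the boundary. □

Put $\omega=2\exp(-2\sigma^2\lfloor m/3\rfloor)$. Let $M$ be the largest integer with
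$$BM\le m/3,\qquad \big(2\Gamma(K+2)\big)^M\le\omega^{-1/2}. \tag{5}$$
Then $M\ge cm$, and $\eta_0=4^{-M}+2\sqrt\omega$ is at most $Ce^{-cm}$. Let $Z_l$ be the average of $\hat U_j$ over $J_l$.

**Lemma 1.3.** *Let $\rho$ be small enough, and regard $\hat\alpha,\hat\beta$ and the $y_l$ as fixed. Let the event $G$ and the variable $\xi\in[0,1]$ be jointly independent of $(Y_j)_{j\in J}$ given $S$. Suppose that*
$$P(G,\ |S-s^\circ|>\rho)\le\omega,\qquad |y_l-g_l(s^\circ;\lambda)|\le\rho,\qquad\delta\le\rho. \tag{6}$$
*Put $\nu_l=E[\xi1_G\prod_{k\le l}(g_k(S;\lambda)-y_k)]$. Let $\hat\nu_l$ be the mean of $\xi1_G\prod_{k\le l}(Z_k-y_k)$ over a fresh part of the sample. Then*
$$\sum_{1\le l<M}\Gamma^l|\nu_l|\le O(\rho)P(G)+\eta_0, \tag{7}$$
$$\Big|E[\xi1_Gf(S)]-\sum_{l<M}a_l(f;\lambda)\nu_l\Big|\le\eta_0\|f\|, \tag{8}$$
$$E\sum_{l<M}\Gamma^l|\hat\nu_l-\nu_l|\le C(\delta+N^{-1/2}). \tag{9}$$

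*Proof.* Given $S$, the $Z_k$ are independent, with variances at most $K^2\rho^2$ and means within $C_0\delta$ of $g_k(S;\lambda)$. When $|S-s^\circ|\le\rho$,
$$|g_k(S;\lambda)-y_k|\le C_0\rho,\qquad E[(Z_k-y_k)^2\mid S]\le(C_0\rho)^2 .$$
Here $C_0$ does not depend on $\rho$. For every $S$, all the factors are bounded by $K+2$. Require $\rho\le\min(r,r_1/2)$ and $C_0\Gamma\rho\le1/4$.

We have $|\nu_l|\le(C_0\rho)^lP(G)+\omega(K+2)^l$, which gives Eq. (7) by Eq. (5).

For Eq. (8), apply Eq. (4) where $|S-s^\circ|\le\rho$. The remainder there is at most $4^{-M}\|f\|$. The rest of $G$ contributes at most
$$\omega\|f\|\Big(1+\sum_{l<M}\Gamma^l(K+2)^l\Big)\le2\sqrt\omega\,\|f\|.$$

Finally, conditional independence and telescoping of the products give
$$|E\hat\nu_l-\nu_l|\le lC_0\delta\left[(C_0\rho)^{l-1}+\omega(K+2)^{l-1}\right],$$
$$(\operatorname{Var}\hat\nu_l)^{1/2}\le CN^{-1/2}\left[(C_0\rho)^l+\sqrt\omega\,(K+2)^l\right].$$
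Multiplying by $\Gamma^l$ and summing with the help of Eq. (5) gives Eq. (9). □

The coefficients in Eq. (8) involve the unknown rates. We now show that these rates can be found from the same expansion.

**Lemma 1.4.** *The first two parts of the sample give estimates $\hat x_j$, $j\in I'\cup J$, such that $\max_j|\hat x_j-\lambda_j|$ is of order $\mathcal R$. Here the rates are expressed in a unit of time $s_*\in[s_0/4,2K]$ that depends on the first part.*

*Proof. Selection of the tumors.* Let $\bar Y_I$ be the average of $Y_j$ over $I$. Its mean given $S=s$ is $\pi(s)=\alpha-\gamma g_I(s;\lambda)$, whose derivative is bounded below on $[0,K]$. By Hoeffding's inequality,
$$P(|\bar Y_I-\pi(S)|>\sigma\mid S)\le\omega. \tag{10}$$
Take $1/\sigma$ to be an integer and divide $[0,1]$ into bins of length $\sigma$. Select the highest bin that contains $\bar Y_I$ for a fraction at least $s_0\sigma/4$ of the first part. Let $G$ be the event that $\bar Y_I$ is in this bin. Let $u_j$ be the mean of $\hat U_j$ over the tumors of the first part that satisfy $G$, and let $y_l$ be the average of $u_j$ over $J_l$.

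Except with probability $C\mathcal R$, the following hold:

- $\delta\le\sigma$;
- all bin frequencies are correct to within $s_0\sigma/8$;
- in every bin of probability at least $s_0\sigma/8$, all means of the $Y_j$ are correct to within $\sigma$.

Condition on such a first part. As $m$ is large, $\omega\le s_0\sigma^2/8$. By Eqs. (1) and (10), some bin meeting $[\pi(s_0)-\sigma,1]$ has probability at least $s_0\sigma/2$. The selected bin is at least as high, and $P(G)\ge s_0\sigma/8>\omega$.

Hence there is $s_1\in[0,K]$ with $\pi(s_1)$ within $\sigma$ of the selected bin, and $s_1\ge s_0-O(\sigma)$. On $G$ we have $S=s_1+O(\sigma)$, apart from an event of probability at most $\omega\le\sigma P(G)$. Thus $u_j=e^{-\lambda_js_1}+O(\sigma)$ for $j\in I'\cup J$. The solution $s_*$ of $g_1(s_*;\lambda)=y_1$ is therefore $s_1+O(\sigma)$, and lies in $[s_0/4,2K]$.

From now on take $s_*$ as the unit of time. The algorithm does not need to know it. If $\sigma$ is a small enough multiple of $\rho$, then Eq. (6) holds with $s^\circ=1$, and $x_j^0=-\log u_j$ is within $\rho$ of $\lambda_j$. By the choice of unit, $\zeta_1=1$ at $x=\lambda$.

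*Iteration.* From the second part compute $\hat\nu_l$ with $\xi=1$, and the mean $\hat u_j$ of $1_G\hat U_j$. For vectors indexed by $I'\cup J$, define
$$\Lambda_j(x)=-\log\frac{\hat u_j-\sum_{1\le l<M}a_l(e^{-x_js};x)\,\hat\nu_l}{\hat\nu_0}. \tag{11}$$
The estimate $\hat x$ is obtained by applying $\Lambda$ to $x^0$ a total of $\lceil\log N\rceil$ times.

By Eq. (9), the quantity
$$\Delta=\max_j\big|\hat u_j-E[1_Ge^{-\lambda_jS}]\big|+\sum_{l<M}\Gamma^l|\hat\nu_l-\nu_l|+\eta_0$$
is of order $\mathcal R$. So we may assume $\Delta\le\rho P(G)$. We have $a_0(e^{-\lambda_js};\lambda)=e^{-\lambda_j}$ and $\nu_0=P(G)$. By Eq. (8), the fraction in Eq. (11) at $x=\lambda$ equals $e^{-\lambda_j}+O(\Delta/P(G))$. Hence $\|\Lambda(\lambda)-\lambda\|\le C\Delta$.

For every complex $x$ with $\|x-\lambda\|<r_1$, the sum in Eq. (11) is $O(\rho P(G))$, by Lemma 1.2 and Eq. (7). The fraction is therefore $e^{-\lambda_j}+O(\rho)$ on this whole ball. Since $r_1$ does not depend on $\rho$, we can fix $\rho$ so small that $\Lambda$ is holomorphic on the ball and $\|\Lambda(x)-\lambda\|\le r_1/8$.

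Cauchy's estimate along complex lines now shows that $\Lambda$ has Lipschitz constant at most $1/4$ on the ball of radius $r_1/2$. The iterates stay in that ball, and they are real by symmetry under conjugation. They satisfy
$$\|x^{t+1}-\lambda\|\le\tfrac14\|x^t-\lambda\|+C\Delta .$$
Thus $\|\hat x-\lambda\|\le1/N+C\Delta$. □

If $v$ is not the root, let $0=v_0,v_1,\dots,v_k=v$ be the path to $v$, and let $w\ne v_1$ be another child of the root. Define
$$H^1(z)=Ee^{-zS},\qquad H^w(z)=E[(1-X_w)e^{-zS}].$$
If $v$ is the root, only $H^1=L$ is needed.

**Lemma 1.5.** *In the unit $s_*$, the functions $H^1$ and $H^w$ can be estimated with a uniform error on $|z|\le R$ that is of order $\mathcal R$.*

*Proof.* Condition on the first two parts. We may assume that $\delta$ and $\|\hat x-\lambda\|$ are at most $\sigma$. For each tumor, let $\hat S$ be the multiple of $\sigma$ in $[0,K_1]$ that minimizes $|\hat\alpha-\hat\gamma g_{I'}(s;\hat x)-\bar Y_{I'}|$. By Eq. (10) for $I'$, we have $\hat S=S+O(\sigma)$ except with probability $\omega$.

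For each grid point $s^\circ$, take $G=\{\hat S=s^\circ\}$ and $y_l=g_l(s^\circ;\hat x)$. Equation (6) holds when $\sigma/\rho$ is small enough. With $\xi=1$ or $\xi=Y_w$, and $f(s)=e^{-zs}$, estimate $E[\xi1_Gf(S)]$ from the third part by $\sum_{l<M}a_l(f;\hat x)\hat\nu_l$. The Schwarz lemma gives
$$|a_l(f;\hat x)-a_l(f;\lambda)|\le2\Gamma^l\|f\|\,\|\hat x-\lambda\|/r_1 .$$
By Eqs. (7) and (8), the error for all $|z|\le R$ is at most
$$C\Big(\sum_{l<M}\Gamma^l|\hat\nu_l-\nu_l|+\|\hat x-\lambda\|+\eta_0\Big),$$
which is of order $\mathcal R$. Sum over the boundedly many grid points. Finally, substitute the estimates into $H^w=(\alpha H^1-E[Y_we^{-zS}])/\gamma$. □

We must now pass from $S$ to $T$, although the rates between the root and $v$ are unknown. The single side vertex $w$ is enough to determine them. Put $\mu=\lambda_w$, $\theta_l=1/\lambda_{v_l}$, and
$$P_l(z)=\prod_{j=1}^l(1-\theta_jz),\qquad q^1_l=E[X_{v_l}-X_{v_{l+1}}],\qquad q^w_l=E[(1-X_w)(X_{v_l}-X_{v_{l+1}})].$$
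For trial values $\tilde\theta$, with polynomials $\tilde P_l$, and for either superscript $*\in\{1,w\}$, define
$$L^*(z;\tilde\theta)=\tilde P_k(z)\Big(H^*(z)-\sum_{l<k}q_l^*\Big)+\sum_{l<k}\tilde P_l(z)q_l^* . \tag{12}$$
The bracket is the part of $H^*$ that comes from $X_v=1$. Applying Eq. (3) successively along the path gives $L^1(z;\theta)=L(z)$ and
$$L^w(z;\theta)=E[(1-X_w)e^{-zT}]=L(z+\mu).$$
Hence the entire function
$$\Psi(z;\tilde\theta,\tilde\mu)=L^w(z;\tilde\theta)-L^1(z+\tilde\mu;\tilde\theta)$$
vanishes identically at the true parameters.

**Lemma 1.6.** *For every model in $\mathcal C_{K_1}$ and all $\tilde\theta_l,\tilde\mu\in[1/K_1,K_1]$,*
$$\max_{|z|\le1}|\Psi(z;\tilde\theta,\tilde\mu)|\ge c\,(\|\tilde\theta-\theta\|+|\tilde\mu-\mu|).$$

*Proof.* There are boundedly many values of $k$, so fix one. The function $\Psi$ and its derivatives in $(\tilde\theta,\tilde\mu)$ depend continuously on $(\theta,\mu,\varphi,\tilde\theta,\tilde\mu)$, which ranges over a compact set. If the lemma fails, a convergent subsequence gives a model with one of two properties. Either $\Psi\equiv0$ at some $(\tilde\theta,\tilde\mu)\ne(\theta,\mu)$, or the derivative $\dot\Psi$ at $(\theta,\mu)$ in some direction $(\dot\theta,\dot\mu)\ne0$ vanishes identically.

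Let $t^*>0$ be the largest point of the support of $\varphi$. As $z\to-\infty$, the normalized measure $e^{-zt}d\varphi(t)$ concentrates at $t^*$. So $L(z)$ grows exponentially, and
$$L(z+x)/L(z)\to e^{-xt^*},\qquad L'(z)/L(z)\to-t^*. \tag{13}$$

*First case.* Put $Q=\tilde P_k/P_k$, which has a positive limit at infinity. By Eq. (12),
$$0=\Psi=Q(z)L(z+\mu)-Q(z+\tilde\mu)L(z+\tilde\mu)+\text{a rational function}.$$
Dividing by $L(z)$ and using Eq. (13) gives $\tilde\mu=\mu$. Then $(Q(z)-Q(z+\mu))L(z+\mu)$ is rational, and the growth of $L$ forces $Q(z)=Q(z+\mu)$. A periodic rational function is constant, so $Q=Q(0)=1$. With $D_l=\tilde P_l-P_l$ we now have $D_0=D_k=0$, and
$$\sum_{l=1}^{k-1}\left[q_l^wD_l(z)-q_l^1D_l(z+\mu)\right]\equiv0. \tag{14}$$
Since $\tilde\theta\ne\theta$, there is a largest $l$ with $D_l\ne0$. Then $\tilde P_{l+1}=P_{l+1}$, so $\tilde\theta_{l+1}\ne\theta_{l+1}$ and the leading coefficients of $\tilde P_l$ and $P_l$ differ. Thus $D_l$ has degree exactly $l$, and the coefficient of $z^l$ in Eq. (14) gives $q_l^1=q_l^w$. This is impossible, because
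$$q_l^1-q_l^w=P(X_w=1,\ X_{v_l}=1,\ X_{v_{l+1}}=0)>0 .$$

*Second case.* Put $Q=\dot P_k/P_k$, which has a finite limit at infinity. Now
$$0=\dot\Psi=(Q(z)-Q(z+\mu))L(z+\mu)-\dot\mu L'(z+\mu)+\text{a rational function}.$$
Equation (13) gives $\dot\mu=0$. As before $Q$ is constant, so $Q=Q(0)=0$. Hence Eq. (14) holds with $D_l=\dot P_l$. Since $\dot\theta\neq0$, there is a largest $l$ with $\dot P_l\ne0$. The equation $\dot P_{l+1}=0$ reads
$$(1-\theta_{l+1}z)\dot P_l=\dot\theta_{l+1}zP_l.$$
So $\dot P_l$ has degree exactly $l$, and the same contradiction follows. □

**Lemma 1.7.** *For a model in $\mathcal C_{K_1}$, suppose that the functions $H^*$ on $|z|\le R$, the numbers $q_l^*$ and the probabilities $p_i=P(X_i=1)$ are given with errors at most $\eta$. From these inputs and the tree one can compute $\hat\lambda\in[1/K_1,K_1]^n$ with $\|\hat\lambda-\lambda\|\le C\eta$, without knowing $\eta$.*

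*Proof.* If $v$ is not the root, form $\hat\Psi$ from the inputs and minimize $\max_{|z|\le1}|\hat\Psi|$ over the box of Lemma 1.6. Since $|\hat\Psi-\Psi|\le C\eta$, the minimizer is within $C\eta$ of $(\theta,\mu)$. Equation (12) then gives an estimate $\hat L$ within $C\eta$ of $L$ on $|z|\le R$. If $v$ is the root, $\hat L$ is an input.

Inverting the Laplace transform of $F_i$ by residues and averaging over $T$ gives
$$p_i=\frac1{2\pi\sqrt{-1}}\oint_{|z|=R}L(-z)\prod_j\frac{\lambda_j}{\lambda_j+z}\,\frac{dz}z ,$$
where $j$ runs over $i$ and its ancestors other than the root. On the box of allowed rates the right side is Lipschitz. Its derivative in $\lambda_i$ is at least $c$, by Eq. (2) for $\mathcal C_{K_1}$.

Proceed downward from the root. Substitute $\hat p_i$, $\hat L$ and the estimated rates of the ancestors, and choose $\hat\lambda_i\in[1/K_1,K_1]$ to minimize the discrepancy between the two sides. The error at $i$ is at most $C$ times the sum of $\eta$ and the errors at its ancestors. The depth is bounded, so all errors are at most $C\eta$. □

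*Proof of the Timing Theorem.* The numbers $p_i$ and $q_l^*$ are expectations of bounded expressions of degree at most two in distinct $U_j$. Their empirical versions, formed with $\hat U_j$, have a largest error of order $\mathcal R$. Lemma 1.5 supplies the other inputs of Lemma 1.7. So $\|\hat\lambda-\lambda\|$ is of order $\mathcal R$ in the unit $s_*$. The loss $d$ does not depend on the unit, is at most $C\|\hat\lambda-\lambda\|$, and is bounded on the exceptional events. □

The proof also estimates $L$ near zero, and hence each fixed moment of the age, to the same order and in the same unit. The rates can therefore be reported per mean tumor age.

## 4. LOWER BOUNDS ON THE ERROR

**Theorem 2.** *For every regular tree of depth at most $K$ and every estimator,*
$$\sup_{\mathcal C_K}E\,d(\hat\lambda,\lambda)\ge c\min\left(1,\sqrt{\log n/N}\right).$$
*If some leaf is a child of the root, the supremum is also at least $e^{-Cn}$, for every $N$. Both bounds hold even if it is known that there are no observation errors.*

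For regular trees with such a leaf and with $m\ge n/K$, Theorems 1 and 2 agree apart from the constants. The error $C\sqrt{\log n/N}$ is then attained when $n\ge C\log N$, while the worst-case error is at least $N^{-1/4}$ when $n\le c\log N$. Thus the number of alterations needed to make full use of the sample is of order $\log N$.

The proof uses the standard device of matching moments, in the following quantitative form.

**Lemma 2.1.** *Let $0\le x_1<\dots<x_k\le2Kk$ have gaps at least $\kappa\in(0,1]$, and let $b_1,\dots,b_k$ be real. On any interval $[t_1,t_2]\subset[0,K]$ of length $1/K$ there is a function $\psi$ with*
$$\int_{t_1}^{t_2} e^{-x_it}\psi(t)\,dt=b_i\quad(1\le i\le k),\qquad|\psi|\le(C/\kappa)^k\max_i|b_i| .$$

*Proof.* Let $\chi(t)=((t-t_1)(t_2-t))^k$ and $\hat\chi(x)=\int_{t_1}^{t_2}e^{-xt}\chi(t)\,dt$. Then $\hat\chi(x_i)\ge C^{-k}$. For a polynomial $P$ of degree less than $k$, integration by parts shows that $P(d/dt)\chi$ has transform $P(x)\hat\chi(x)$. So the equations are solved by
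$$\psi=\sum_j\frac{b_j}{\hat\chi(x_j)}\prod_{i\ne j}\frac{d/dt-x_i}{x_j-x_i}\,\chi .$$
Cauchy's estimate gives $|\chi^{(l)}|\le C^kk^l$ for $l\le k$. Hence $|\prod_{i\ne j}(d/dt-x_i)\chi|\le C^kk^{k-1}$. Also
$$\prod_{i\ne j}|x_j-x_i|\ge\kappa^{k-1}(j-1)!\,(k-j)!\ge(\kappa k/C)^{k-1}.$$
The bound on $\psi$ follows. □

*Proof of Theorem 2.* Let $\varphi$ be uniform on $[0,2]$, and let there be no errors.

The tree has $\ell\ge\max(2,n/K)$ leaves. Take the model with all rates 1, and the $\ell$ models in which the rate of one leaf is raised to $1+\Delta$, where $\Delta^2=\min(1,\log\ell/(8N))$. These models are at mutual distance at least $\Delta$. Even if all waiting times were observed, the Kullback–Leibler divergence of each altered sample from the first would be at most $N\Delta^2/2\le(\log\ell)/16$. Under these conditions, Theorem 2.5 of Tsybakov (2009) states that every estimator errs by at least $\Delta/2$ in one of the models, with probability bounded below by an absolute constant. This proves the first bound.

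Now let $w$ be a leaf attached to the root, and give every other vertex a rate equal to its depth. We claim that, given $T=t$, each pattern of the other alterations has a probability that is a polynomial in $e^{-t}$ of degree at most $Kn$.

To see this, work upward from the leaves. Suppose that the probabilities below $u$, given $S_u=s$, are combinations of functions $e^{-js}$, where $j$ is a sum of rates of distinct descendants of $u$. Then $j=0$ or $j>\lambda_u$. Integration over the waiting time of $u$ therefore produces only the exponents $j$ and $\lambda_u$. Multiplication over siblings adds exponents. This proves the claim.

Consequently, the distribution of $X$ depends on $(\lambda_w,\varphi)$ only through $L(j)$ and $L(j+\lambda_w)$ for $j=0,\dots,Kn$. Take $\lambda_w=\frac12+\Delta$ and $\tilde\lambda_w=\frac12$. Apply Lemma 2.1 on $[0,1/K]$, with the value $0$ at each integer $j$ and the value $L(j+\frac12+\Delta)-L(j+\frac12)$ at $j+\frac12$. It gives $|\psi|\le C^n\Delta\le1/4$ for $\Delta=2e^{-Cn}$ with $C$ large.

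Then $\tilde\varphi=\varphi+\psi\,dt$ is a probability distribution and is at least $\varphi/2$. The models $(\lambda,\varphi)$ and $(\tilde\lambda,\tilde\varphi)$ lie in $\mathcal C_K$, produce the same data, and are at distance at least $\Delta$. In one of them the expected error is at least $\Delta/2$. □

## 5. IDENTIFIABILITY

The last construction used rates with many equal subset sums. We now ask what unlimited data reveal about typical rates.

Write $\lambda(A)=\sum_{i\in A}\lambda_i$. Call a collection of $k$ rates *separated* if its $2^k$ subset sums differ pairwise by at least $4^{-k}$. A union bound over the coefficient vectors in $\{-1,0,1\}^k$ shows that this fails on at most a fraction $(3/4)^k$ of $[1/K,K]^k$. Call $\varphi$ *spread* if it dominates $1/K$ times Lebesgue measure on some interval of length $1/K$.

**Theorem 3.** *Consider a model in $\mathcal C_K$.*

*(a) Suppose that $\varphi$ is spread and that the subset sums of all $n$ rates differ pairwise by at least $\kappa\in(0,1]$. Then every $\tilde\lambda$ with $\|\tilde\lambda-\lambda\|\le(\kappa/C)^{2^n}$ is the rate vector of a model in $\mathcal C_{2K}$ with the same distribution of $Y$.*

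*(b) Suppose that the tree is regular and that the rates of the $m$ children of $v$ are separated. Then every model in $\mathcal C_K$ with the same distribution of $Y$ satisfies*
$$d(\lambda,\tilde\lambda)\le C\exp\left(-c\,2^m/\sqrt m\right).$$

Part (b) may also be applied with $2K$ in place of $K$. So if the conditions of both parts hold with $\kappa=4^{-n}$, the largest distance from $\lambda$ to an indistinguishable model in $\mathcal C_{2K}$ lies between
$$\exp(-Cn2^n)\qquad\text{and}\qquad C\exp(-c\,2^m/\sqrt m).$$

We need two lemmas. A *genotype* is a set of alterations that is closed under taking ancestors other than the root. An *antichain* is a set of alterations none of which is an ancestor of another. For an antichain $A$, let $A_u$ consist of its elements at or below $u$. For a genotype $x$ put
$$V_A(x;\lambda)=\prod_{u\in x}\left(1-\lambda(A_u)/\lambda_u\right).$$

**Lemma 3.1.** *If the subset sums of $\lambda$ are distinct, a distribution $p$ on genotypes is the one generated by $(\lambda,\varphi)$ if and only if*
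$$\sum_xp(x)V_A(x;\lambda)=L(\lambda(A))\quad\text{for every antichain }A. \tag{15}$$

*Proof.* Let $u$ have parent $u'$. We claim that, given $S_{u'}=t$, the product of the factors of $V_A$ at and below $u$ has mean $e^{-\lambda(A_u)t}$. If $u\in A$, the product is $1-X_u$ and the claim is clear. Otherwise, by induction and the conditional independence of siblings, the product strictly below $u$ has mean $e^{-\lambda(A_u)S_u}$ given $S_u$. Equation (3) with $z=\lambda(A_u)$ completes the induction. Multiplying over the children of the root shows that the generated distribution satisfies Eq. (15).

Let $x_A$ be the set of alterations that are not at or below an element of $A$. The map $A\mapsto x_A$ is a bijection from antichains to genotypes. We have $V_A(x;\lambda)=0$ unless $x\subseteq x_A$. Also $V_A(x_A;\lambda)\ne0$, because the subset sums are distinct. So the system (15) is triangular and has only one solution. □

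**Lemma 3.2.** *Suppose that two models in $\mathcal C_K$ give the same distribution of $X$, and that in the first the rates of the children of $v$ have distinct subset sums. Then for any two children $i,j$ of $v$,*
$$|\tilde\lambda_i\lambda_j-\tilde\lambda_j\lambda_i|\le C\exp(-c\,2^m/\sqrt m).$$

*Proof.* Let $\mathcal H$ be the set of children of $v$. Let $H$ and $\tilde H$ be the Laplace transforms of $S$ in the two models. For $A\subseteq\mathcal H$,
$$H(\lambda(A))=P(X_u=0\text{ for all }u\in A)=\tilde H(\tilde\lambda(A)). \tag{16}$$
Both transforms are strictly decreasing. Thus $g=\tilde H^{-1}\circ H$ is increasing on $[0,\lambda(\mathcal H)]$, and $g(\lambda(A))=\tilde\lambda(A)$.

We first extend $g$ to complex arguments. Since $0\le S\le K$, for real $x$ and complex $\zeta$,
$$|H'(x+\zeta)|\le e^{K|\zeta|}|H'(x)|,\qquad|H''(x+\zeta)|\le Ke^{K|\zeta|}|H'(x)|, \tag{17}$$
and likewise for $\tilde H$. Each $x\in[0,\lambda(\mathcal H)]$ lies between consecutive partial sums of the rates in $\mathcal H$, and $g(x)$ lies between the corresponding partial sums for $\tilde\lambda$. These two intervals have lengths in $[1/K,K]$. By Eq. (16), $H$ and $\tilde H$ have equal increments over them. Equation (17) therefore gives $|H'(x)|\le C|\tilde H'(g(x))|$, so $g'\le C$. For $|\zeta|\le1$ it also gives, uniformly in $x$,
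$$\frac{\tilde H(g(x)+\zeta)-\tilde H(g(x))}{\tilde H'(g(x))}=\zeta+O(\zeta^2),\qquad\frac{H(x+\zeta)-H(x)}{\tilde H'(g(x))}=O(\zeta).$$
The first function has a holomorphic inverse on a disc of radius $c$. Hence $g$ extends holomorphically to the disc $|z-x|\le r_2$, with $|g(z)-g(x)|\le1$, where $r_2$ depends only on $K$.

Put $D_i(z)=g(z+\lambda_i)-g(z)-\tilde\lambda_i$. This function is holomorphic and bounded by $C$ within distance $r_2$ of $[0,\lambda(\mathcal H)-\lambda_i]$. Define $D_j$ in the same way. Both functions vanish at the $2^{m-2}$ distinct points $\lambda(A)$ with $A\subseteq\mathcal H\setminus\{i,j\}$.

By Chebyshev's inequality, at least half of these points are within $K\sqrt m$ of their mean. So one of them, $x_0$, has $Z\ge c\,2^m/\sqrt m$ of the points within distance $r_2/16$. Divide out these zeros and apply the maximum principle on $|z-x_0|\le r_2$. This gives $|D_i|,|D_j|\le C7^{-Z}$ on $|z-x_0|\le r_2/16$. A bounded number of applications of Hadamard's three-circles theorem, with centers moving along the real axis, then gives
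$$|D_i|\le Ce^{-cZ}\ \text{ on }[x_0,x_0+\lambda_j],\qquad|D_j|\le Ce^{-cZ}\ \text{ on }[x_0,x_0+\lambda_i].$$
Finally, the integrals of $g$ cancel in
$$\int_{x_0}^{x_0+\lambda_i}D_j-\int_{x_0}^{x_0+\lambda_j}D_i=\tilde\lambda_i\lambda_j-\tilde\lambda_j\lambda_i ,$$
which proves the lemma. □

*Proof of Theorem 3.* (a) Let $p$ be the distribution of $X$, and let $\Delta=\|\tilde\lambda-\lambda\|$. For $C$ large, $\tilde\lambda\in[1/(2K),2K]^n$ and its subset sums differ by at least $\kappa/2$. For each antichain put
$$b_A=\sum_xp(x)V_A(x;\tilde\lambda)-L(\tilde\lambda(A)).$$
This vanishes at $\tilde\lambda=\lambda$, by Lemma 3.1, and differentiation gives $|b_A|\le(Cn)^{n+1}\Delta$. Also $b_\emptyset=0$.

The number of antichains is between $n+1$ and $2^n$. Apply Lemma 2.1 at the points $\tilde\lambda(A)$, on the interval where $\varphi$ is spread. It gives $|\psi|\le1/(2K)$ if the constant in the theorem is large enough. Then $\tilde\varphi=\varphi+\psi\,dt$ is a probability distribution and is at least $\varphi/2$. By Lemma 3.1, $(\tilde\lambda,\tilde\varphi)$ generates $p$. Keep the error probabilities unchanged.

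(b) We may assume that $m$ is large. The error probabilities agree by Lemma 1.1. The error mechanism is invertible, so the distributions of $X$ agree too.

Let $\eta$ be the bound in Lemma 3.2. Change the unit of time in the second model so that one child of $v$ has the same rate in both. Both models then lie in $\mathcal C_{K_1}$, and $|\tilde\lambda_j-\lambda_j|\le C\eta$ on $\mathcal H$.

Let $\Phi$ be $H^1-\tilde H^1$ or $H^w-\tilde H^w$. Equation (16) also holds with the factor $1-X_w$ inserted. Hence $|\Phi(\lambda(A))|\le Cm\eta$ for all $A\subseteq\mathcal H$. Moreover, $|\Phi^{(k)}|\le CK_1^k$ on $\operatorname{Re}z\ge-R$. Interpolate $\Phi$ at $k$ of the subset sums, which are at least $4^{-m}$ apart. Lagrange's formula and the Hermite–Genocchi bound for its remainder give
$$\max_{|z|\le R}|\Phi(z)|\le(Cm4^m)^k\eta+\frac{(Cm)^k}{k!}.$$
Take $k=\lfloor c_1 2^m/m^{3/2}\rfloor$ with $c_1$ small. The first term is then at most $C\exp(-c\,2^m/\sqrt m)$. Since $\log k\ge cm$, and $k$ is much larger than $m^2$, the second is at most $e^{-ckm}$, which has the same form.

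The numbers $p_i$ and $q_l^*$ agree exactly in the two models. Apply Lemma 1.7 to the exact inputs of the second model. Its output is $\tilde\lambda$. The same inputs are within $C\exp(-c\,2^m/\sqrt m)$ of those of the first model, so the output is within a constant multiple of that distance from $\lambda$. □

Part (a) also bears on the use of stage as a surrogate for age. Suppose that there are finitely many stages, that stage is independent of the waiting times and errors given $T$, and that the age distribution within each stage is spread. The construction can then be made in every stage with the same $\tilde\lambda$. Recording such a stage does not restore exact identification.

## 6. DISCUSSION

For large regular trees in $\mathcal C_K$, the relative rates can be estimated without a parametric form for the age distribution. The usual exponential assumption can be replaced by recording more alterations.

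Little of the topology has to be known in advance. Once the three vertices of Lemma 1.1 are given, the probabilities $P(X_j=0,X_i=1)=E[U_j(1-U_i)]$, $i\ne j$, can be estimated. Such a probability is zero if $j$ is an ancestor of $i$. Otherwise it is at least $s_0e^{-K^2}$, since the waiting time of $j$ exceeds $K$ with probability at least $e^{-K^2}$, independently of $X_i$. Thresholding therefore recovers the tree, except with probability $C\sqrt{\log n/N}$.

Some questions remain. Several constants come from compactness, so the theorems give no numerical guarantee for a small panel of alterations. The ages are assumed to be bounded, which is natural for human tumors but excludes an untruncated exponential distribution. Finally, the upper bounds involve $m$ and the lower bounds involve $n$. We have not determined the correct exponents for trees in which $m$ is much smaller than $n$.
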